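\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exmp}{Example}[section]
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Does the Benjamini--Hochberg procedure do no harm?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Viviano, W\"uthrich, and Niehaus, a planner commits to a testing protocol, and a researcher who is paid per finding decides whether to run a costly experiment. Separate $t$-tests are known to be optimal, which yields a Bonferroni correction when costs are fixed. We prove that the Benjamini--Hochberg procedure is also exactly optimal once its level is calibrated to costs. This holds for any number of independent, equally precise normal estimates and for every level up to 10\%. It follows from a new inequality: if the procedure makes at least as many discoveries in expectation as under the global null, then the expected total effect of its discoveries is nonnegative. For levels up to 5\%, the guarantee extends to researchers with arbitrary priors. With fixed costs, the calibrated procedure retains most of the welfare of Bonferroni whenever all effects are nonnegative, and exceeds it by an unbounded factor when many treatments work.

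\bigskip
\noindent\textbf{Keywords:} false discovery rate, maximin, research costs, step-up tests

\medskip
\noindent\textbf{JEL Codes:} C12, D82
\end{abstract}

\section{Introduction}

A trial that tests a drug in several subgroups can be analyzed in two broad ways. One holds each subgroup to a fixed threshold, as in a Bonferroni correction. The other lets the threshold loosen as findings accumulate, as in the procedure of Benjamini and Hochberg (1995, henceforth BH) for controlling the false discovery rate (FDR). A regulator has reason to be wary of the second approach. Under BH, good results in one subgroup make approval easier in all others, including those in which the sponsor knows the drug to be harmful.

Viviano, W\"uthrich, and Niehaus (2021, henceforth VWN) supply a model in which this concern can be made precise. A protocol is optimal in their model if it meets two requirements. It must do no harm, meaning that every experiment the researcher chooses to run has nonnegative expected welfare. It must also make experimenting worthwhile whenever all effects are nonnegative. VWN prove that separate $t$-tests meet both requirements at a level determined by research costs. They observe that many popular corrections are not optimal because they produce the wrong expected number of findings under the null. That defect can be repaired by changing the nominal level. We ask whether BH, so repaired, does no harm.

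The question is not settled by FDR control. Welfare depends on the magnitudes of the effects, which the FDR ignores. The requirement is also tight. An optimal protocol leaves the researcher exactly indifferent when all effects are zero, so a bound that loses a constant factor cannot establish it. And the proof for $t$-tests relies on each decision depending on only one effect, whereas under BH every decision depends on all of them.

We show that the answer is yes at conventional levels. With independent, equally precise normal estimates, every vector of effects at which BH has negative expected welfare yields strictly fewer expected findings than the zero vector (Proposition~\ref{p:main}). Calibrated BH is therefore exactly optimal, for any number of hypotheses. The result covers all step-up protocols whose critical values are affine in the rank and at most $0.1$, a family that runs from separate $t$-tests to BH. For BH at levels up to $0.05$, we prove a stronger, linear inequality that covers researchers who know the effects only through a prior (Proposition~\ref{p:prior}).

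These results tie the FDR level to research costs. If an experiment costs 5\% of the value of one finding, the right level is 4.77\% with two hypotheses and tends to 4.55\% as their number grows. They also show that fixed costs do not commit the planner to Bonferroni. In this example BH retains at least 90\% of Bonferroni's welfare whenever all effects are nonnegative. When a fixed share of $m$ treatments work, its welfare is of order $m$, against $m^{o(1)}$ for Bonferroni (Proposition~\ref{p:welfare}).

The closest earlier work is VWN, which extends the single-hypothesis analysis of Tetenov (2016). Bates et al.\ (2022) study contracts that deter agents with ineffective products. Chugg, Jordan, and Ramdas (2026) extend these to many agents and control an analogue of the FDR, using among others an e-value version of BH. Each of their agents has one hypothesis and makes her own entry decision. Here one researcher holds a bundle of good and bad treatments, and the planner cares about their net effect. To our knowledge, no standard stepwise procedure has previously been shown to do no harm in VWN's sense.

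A separate literature evaluates such procedures without incentives. Justifications of FDR control include a Bayesian interpretation (Storey, 2003) and asymptotic optimality under sparsity (Abramovich et al., 2006; Bogdan et al., 2011). Lehmann, Romano, and Shaffer (2005) and Li and Dong (2026) give exact optimality results for stepwise tests under a family-wise error constraint, while Cohen and Sackrowitz (2005) show that step-up tests can be inadmissible under classification loss. Our results hold for every $m$ and concern a different objective.

Our proofs build on exact calculations for step-up tests. The null expectation of the number of BH rejections is due to Finner and Roters (2001, 2002). Replacing $p$-values by zero is a standard device (Benjamini and Yekutieli, 2001; Ferreira and Zwinderman, 2006; Roquain and Villers, 2011), and the resulting identities resemble Ball's (1986) for the final size of an epidemic. We combine them into an exponential inequality for the average effect of the rejected treatments (Lemma~\ref{l:exp}).

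\section{Model}

We use VWN's model with linear payoffs and equally weighted treatments. An experiment studies $m\ge1$ treatments with effects $\theta\in\Theta=[-M,M]^m$, measured in units of a common standard error.

\begin{ass}[Independent normal estimates]\label{a:normal}
The experiment produces independent statistics $X_j\sim\mathcal N(\theta_j,1)$, $j=1,\dots,m$.
\end{ass}

The leading example is a trial with disjoint subgroups of equal size. We write $\bar\Phi=1-\Phi$ and denote the one-sided $p$-values by $P_j=\bar\Phi(X_j)$.

\smallskip
\noindent\textbf{The researcher's problem.}
The planner commits to a protocol $r(X)\in\{0,1\}^m$, where $r_j=1$ means that treatment $j$ is approved. The expected number of findings and the expected welfare from the experiment are
\[
\rho(\theta)=\E_\theta\sum_j r_j(X),\qquad v(\theta)=\E_\theta\sum_j\theta_jr_j(X).
\]
The researcher knows $\theta$, earns $b>0$ per finding, and pays $C\in(0,bm)$ to experiment. She experiments if $b\rho(\theta)>C$. When indifferent, she experiments if and only if $v(\theta)\ge0$. Let $e^*(\theta)\in\{0,1\}$ denote her decision.

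\smallskip
\noindent\textbf{The planner's problem.}
A protocol is \emph{uniformly globally optimal} if it maximizes
\[
\inf_{\theta\in\Theta}e^*(\theta)v(\theta)+\lambda\int e^*(\theta)\,d\pi(\theta)
\]
for every $\lambda\ge0$ and every distribution $\pi$ on $[0,M]^m$. The first term is at most zero. It equals zero, and the protocol is \emph{maximin optimal}, exactly when the protocol does no harm:
\begin{equation}\label{e:noharm}
b\rho(\theta)>C\quad\Longrightarrow\quad v(\theta)\ge0\qquad\text{for all }\theta\in\Theta.
\end{equation}
A protocol is \emph{unbiased} if $b\rho(\theta)\ge C$ on $[0,M]^m$, in which case it maximizes the second term. Separate $t$-tests at level $\alpha=C/(bm)$ have both properties (VWN, Proposition 4.1). A protocol is therefore uniformly globally optimal if and only if it is maximin optimal and unbiased.

The two properties force $\rho(0)=C/b$. This calibration is not sufficient, even for symmetric and monotone protocols.

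\begin{exmp}[A calibrated protocol that does harm]\label{x:gate}
Let $m=2$ and approve both treatments when $\max(X_1,X_2)\ge t$, with $t$ chosen so that $\rho(0)=C/b$. At $\theta=(y,-2y)$, we have $\rho(\theta)\to2$ as $y\to\infty$, while $v(\theta)=-y\rho(\theta)/2<0$. Condition \eqref{e:noharm} fails for large $M$, because the good treatment secures approval of the bad one. \qed
\end{exmp}

\section{Optimality of step-up protocols}

\subsection{Affine step-up protocols}

Given critical values $u_1<\dots<u_m$, let $R$ be the largest $k$ such that at least $k$ of the $p$-values are at most $u_k$, with $R=0$ if there is no such $k$. The \emph{step-up protocol} approves the $R$ treatments with $P_j\le u_R$.

\begin{ass}[Affine critical values]\label{a:affine}
The protocol is a step-up protocol with $u_k=a+qk/m$, where $a\ge0$, $q>0$, and $a+q\le0.1$.
\end{ass}

Setting $a=0$ gives BH at level $q$, and letting $q\downarrow0$ gives separate $t$-tests at level $a$. With $(m)_i=m(m-1)\cdots(m-i+1)$, define
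\begin{equation}\label{e:N}
N(z)=\sum_{i=1}^m u_i\,(m)_i\Big(\frac{qz}{m}\Big)^{i-1},
\qquad
h_k=\frac{\phi(\bar\Phi^{-1}(u_k))}{u_k}.
\end{equation}
Thus $h_k$ is the normal hazard rate at the $k$th threshold.

\subsection{Step-up protocols do no harm}

\begin{prop}[Harm lowers the expected number of findings]\label{p:main}
Let Assumptions \ref{a:normal} and \ref{a:affine} hold. Then $\rho(0)=N(1)$, and every $\theta\in\mathbb R^m$ with $v(\theta)\le0$ satisfies
\[
\rho(\theta)-\rho(0)\le h_1v(\theta).
\]
In particular, $\rho(\theta)\ge\rho(0)$ implies $v(\theta)\ge0$.
\end{prop}
\begin{proof} See Appendix \ref{s:main}. \end{proof}

The proof first bounds $\rho(\theta)-\rho(0)$ by a weighted version of welfare, in which outcomes with more findings receive more weight. It then shows that these weights fall disproportionately on harmful treatments, for two reasons. A harmful treatment is relatively more likely to be approved when the threshold is loose. Also, the \emph{other} treatments are stronger from the viewpoint of a harmful treatment than from that of a good one. So when welfare is negative, weighted welfare is negative too.

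\begin{cor}[Optimality of calibrated step-up protocols]\label{c:opt}
Let Assumptions \ref{a:normal} and \ref{a:affine} hold. The protocol is maximin optimal if and only if $N(1)\le C/b$, and uniformly globally optimal if and only if $N(1)=C/b$. In particular, whenever $C/b\le0.1$, BH is uniformly globally optimal at the unique level $q$ solving
\begin{equation}\label{e:calib}
\sum_{i=1}^m i\,(m)_i\Big(\frac qm\Big)^i=\frac Cb .
\end{equation}
\end{cor}
\begin{proof}
If $N(1)\le C/b$, Proposition \ref{p:main} gives \eqref{e:noharm}. If $N(1)>C/b$, continuity of $\rho$ shows that \eqref{e:noharm} fails at $\theta=(-\epsilon,\dots,-\epsilon)$ for small $\epsilon>0$. Since $\rho$ is nondecreasing in each $\theta_j$, unbiasedness is equivalent to $N(1)\ge C/b$. Finally, the left side of \eqref{e:calib} is continuous, increases from zero, and is at least $q$, so its solution satisfies $q\le C/b$.
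\end{proof}

As $m\to\infty$, \eqref{e:calib} becomes $q/(1-q)^2=C/b$. For every $m\ge2$ some discount is needed: BH at the undiscounted level $C/b$ invites harmful experiments. Larger costs can be absorbed by the intercept. If $\alpha=C/(bm)<0.1$, then every sufficiently small $q>0$ has an intercept $a\in(0,\alpha)$ with $N(1)=C/b$, and all of these protocols are optimal.

\begin{rem}[Choice of design]
VWN let the researcher choose from a menu of experiments. Their Proposition 3.3 shows that imposing \eqref{e:noharm} and unbiasedness on each experiment gives optimality for every submenu, which they call design-robust global optimality. The planner therefore keeps this property if she replaces the $t$-tests by the protocols of Corollary \ref{c:opt} on any experiments that satisfy Assumption \ref{a:normal}. \qed
\end{rem}

\begin{rem}[Scope]
The bound $0.1$ comes from our proof, and we do not know whether calibrated BH does no harm at every level below one. Independence cannot simply be dropped. Under a fixed positive equicorrelation and at a fixed level, a large common shock makes BH approve a positive share of all treatments with probability bounded away from zero (see Finner, Dickhaus, and Roters, 2007). Then $\rho(0)$ is of order $m$, and \eqref{e:calib} is the wrong calibration. Separate $t$-tests have the advantage of being optimal under any correlation. \qed
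\end{rem}

\subsection{Welfare relative to separate $t$-tests}

The planner's objective is indifferent among optimal protocols, but their welfare at a given $\theta$ can differ widely. Let $v^t$ denote welfare under separate $t$-tests at level $C/(bm)$.

\begin{prop}[Bounded losses and unbounded gains]\label{p:welfare}
Let Assumptions \ref{a:normal} and \ref{a:affine} hold with $N(1)=C/b$.
\begin{enumerate}
\item[(i)] For every $\theta\ge0$, $v(\theta)\ge(1-q)^2v^t(\theta)$.
\item[(ii)] Let $a=0$, and fix $C/b\le0.1$, $M$, and $\epsilon,\tau>0$. There is $c>0$ such that, for all large $m$ and all $\theta\in\Theta$ with at least $\epsilon m$ coordinates of $\tau$ or more, the researcher experiments and $v(\theta)\ge cm$. In contrast, $\sup_{\theta\in\Theta}v^t(\theta)\le e^{O(\sqrt{\log m})}$.
\end{enumerate}
\end{prop}
\begin{proof} See Appendix \ref{s:welfare}. \end{proof}

The power advantage of BH under dense alternatives is well known (e.g., Genovese and Wasserman, 2002). Proposition \ref{p:welfare} expresses it in terms of welfare, allowing all remaining treatments in (ii) to be harmful. By Corollary \ref{c:opt}, the planner obtains this advantage without weakening her worst-case guarantee.

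\section{Imperfectly informed researchers}

Suppose now that $\theta$ is drawn from a distribution $\pi'$ on $\Theta$, which the researcher knows and the planner does not. The researcher compares $b\int\rho\,d\pi'$ with $C$. As in Section 5.1 of VWN, a protocol is \emph{maximin optimal over priors} if $\int v\,d\pi'\ge0$ for every $\pi'$ under which she experiments. This does not follow from Proposition \ref{p:main}, since a prior can mix profitable states with harmful ones. It does follow from an inequality that is linear in $(\rho,v)$ and holds at every $\theta$.

\begin{prop}[Maximin optimality over priors]\label{p:prior}
Let Assumptions \ref{a:normal} and \ref{a:affine} hold.
\begin{enumerate}
\item[(i)] If $a=0$ and $q\le0.05$, there is a constant $\kappa_0\in[h_1,1.11h_1]$ such that
\[
\rho(\theta)-\rho(0)\le\kappa_0v(\theta)\qquad\text{for all }\theta\in\mathbb R^m.
\]
Hence BH at a level $q\le0.05$ solving \eqref{e:calib} is unbiased and maximin optimal over priors.
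\item[(ii)] In general, $\rho(\theta)-N(e)\le h_1v(\theta)$ for all $\theta\in\mathbb R^m$. Hence the protocol is maximin optimal over priors whenever $N(e)\le C/b$.
\end{enumerate}
\end{prop}
\begin{proof} See Appendix \ref{s:prior}. \end{proof}

Part (i) gives BH the same guarantee that VWN's Proposition 5.1 gives $t$-tests. Part (ii) covers the rest of the affine family, but its calibration is conservative and so gives up unbiasedness. For BH its condition holds if $q/(1-eq)^2\le C/b$.

\section{Numerical illustration}

Table \ref{t:levels} solves \eqref{e:calib} for two cost functions. The first has only fixed costs. The second is VWN's calibration to clinical trials, at their benchmark sample size and a single-test level of 2.5\%. Every BH level in the table is covered by Corollary \ref{c:opt}, and all but $0.0713$ are also covered by Proposition \ref{p:prior}(i).

\begin{table}[h]
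\centering
\caption{Optimal levels for separate $t$-tests and for BH}\label{t:levels}
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{$C/b=0.05$}&\multicolumn{2}{c}{$C/b=0.025(m+2.56)/3.56$}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
$m$&$t$-test level&BH level $q$&$t$-test level&BH level $q$\\
\midrule
1&0.0500&0.0500&0.0250&0.0250\\
2&0.0250&0.0477&0.0160&0.0311\\
3&0.0167&0.0470&0.0130&0.0372\\
5&0.0100&0.0464&0.0106&0.0491\\
9&0.0056&0.0460&0.0090&0.0713\\
\bottomrule
\end{tabular}
\end{table}

In a clinical trial with five subgroups, for instance, the regulator can compare every $p$-value with 1.06\%. She can instead run BH at level 4.91\%, with critical values rising from 0.98\% to 4.91\%. Both choices deter every experiment with negative expected welfare.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abramovich, F., Y. Benjamini, D. Donoho, and I. Johnstone (2006). Adapting to unknown sparsity by controlling the false discovery rate. \emph{Annals of Statistics} 34.

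Ball, F. (1986). A unified approach to the distribution of total size and total area under the trajectory of infectives in epidemic models. \emph{Advances in Applied Probability} 18.

Bates, S., M. Jordan, M. Sklar, and J. Soloff (2022). Principal-agent hypothesis testing. arXiv:2205.06812.

Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society B} 57.

Benjamini, Y. and D. Yekutieli (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Annals of Statistics} 29.

Bogdan, M., A. Chakrabarti, F. Frommlet, and J. Ghosh (2011). Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. \emph{Annals of Statistics} 39.

Chugg, B., M. Jordan, and A. Ramdas (2026). Strategic multi-agent resource allocation via statistical contracts. arXiv:2610.18336.

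Cohen, A. and H. Sackrowitz (2005). Characterization of Bayes procedures for multiple endpoint problems and inadmissibility of the step-up procedure. \emph{Annals of Statistics} 33.

Ferreira, J. and A. Zwinderman (2006). On the Benjamini--Hochberg method. \emph{Annals of Statistics} 34.

Finner, H., T. Dickhaus, and M. Roters (2007). Dependency and false discovery rate: Asymptotics. \emph{Annals of Statistics} 35.

Finner, H. and M. Roters (2001). On the false discovery rate and expected type I errors. \emph{Biometrical Journal} 43.

Finner, H. and M. Roters (2002). Multiple hypotheses testing and expected number of type I errors. \emph{Annals of Statistics} 30.

Flajolet, P., P. Grabner, P. Kirschenhofer, and H. Prodinger (1995). On Ramanujan's $Q$-function. \emph{Journal of Computational and Applied Mathematics} 58.

Genovese, C. and L. Wasserman (2002). Operating characteristics and extensions of the false discovery rate procedure. \emph{Journal of the Royal Statistical Society B} 64.

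Lehmann, E., J. Romano, and J. Shaffer (2005). On optimality of stepdown and stepup multiple test procedures. \emph{Annals of Statistics} 33.

Li, L. and Y. Dong (2026). Minimax regret and monotone optimality in multiple testing. arXiv:2611.03155.

Roquain, E. and F. Villers (2011). Exact calculations for false discovery proportion with application to least favorable configurations. \emph{Annals of Statistics} 39.

Storey, J. (2003). The positive false discovery rate: A Bayesian interpretation and the $q$-value. \emph{Annals of Statistics} 31.

Tetenov, A. (2016). An economic theory of statistical testing. cemmap working paper.

Viviano, D., K. W\"uthrich, and P. Niehaus (2021). A model of multiple hypothesis testing. arXiv:2104.13367. Numbering refers to the revised version.
\par}

\appendix

\section{Preliminary results}

Assumptions \ref{a:normal} and \ref{a:affine} hold throughout. Expectations without a subscript are taken under $\theta$, and we abbreviate $\rho=\rho(\theta)$ and $v=v(\theta)$. Let $S$ be the set of approved treatments and $V=\sum_{j\in S}\theta_j$, so that $\rho=\E R$ and $v=\E V$. Expressions with a factor $R$ or $V$ are zero when $R=0$. Put
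\[
\delta=q/m,\qquad s=a/\delta,\qquad n_k=k+s,\qquad\text{so that }u_k=\delta n_k .
\]
Let $G_j$ be the distribution function of $P_j$, and define
\[
\ell_j(k)=G_j(u_k)/u_k,\qquad L_j=\max\{1,\ell_j(1)\},\qquad \mu_j=\min\{1,\ell_j(1)\}.
\]
Let $L$ and $\mu$ be the averages of $L_j$ and $\mu_j$ over $j$, and let $x=qL$.

A treatment with $P_j\le u_1$ is always approved, so $\rho\ge\sum_jG_j(u_1)$. Also $u_i\le iu_1$. These two facts give
\begin{equation}\label{e:easy}
\rho\ge mu_1(L-1),\qquad mu_1\le N(z)\le\frac{mu_1}{(1-qz)^2}\quad(0<z<1/q).
\end{equation}

For $i\ge0$ and $1\le k\le m$, define
\[
T_i(k)=\frac{(k-1)_i}{n_k^i},\qquad Q_k=\sum_{i\ge0}T_i(k),\qquad w_k=Q_kh_k,
\]
where $T_0=1$ and $T_i(k)=0$ for $i\ge k$. Since $(s+i+1)T_i(k)=n_k\{T_i(k)-T_{i+1}(k)\}$, telescoping yields
\begin{equation}\label{e:tel}
\sum_{i\ge0}(s+i+1)T_i(k)=n_k,\qquad\sum_{i\ge0}(i+1)(s+i+1)T_i(k)=n_kQ_k.
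\end{equation}
When $s=0$, $Q_k$ is Ramanujan's $Q$-function, and the integral representation used in Lemma \ref{l:w} is classical (see Flajolet et al., 1995).

\subsection{Normal tails and the weights $w_k$}

Let $h=\phi/\bar\Phi$, and let $H(n)=h(\bar\Phi^{-1}(\delta n))$ for real $n\in[n_1,n_m]$, so that $H(n_k)=h_k$.

\begin{lem}[Normal tails]\label{l:tail}
(i) $\log\ell_j(k)\le h_k\theta_j$ and $\mu_j\le\ell_j(k)\le L_j$, and $\theta_j\ell_j(k)$ is nonincreasing in $k$. (ii) $0\le-nH'(n)/H(n)\le0.28$.
\end{lem}
\begin{proof}
With $t=\bar\Phi^{-1}(u)$, we have $\log\{G_j(u)/u\}=\int_0^{\theta_j}h(t-y)\,dy$. Because $h$ is increasing, this is at most $h(t)\theta_j$. It is nonnegative and nonincreasing in $u$ if $\theta_j\ge0$, and nonpositive and nondecreasing in $u$ if $\theta_j\le0$. This proves (i).

From $h'=h(h-t)$ we get $-nH'/H=1-t/h(t)$ at $t=\bar\Phi^{-1}(\delta n)$. The ratio $t/h(t)=\int_0^\infty e^{-y-y^2/(2t^2)}dy$ is below one and increasing in $t>0$. At $t=\bar\Phi^{-1}(0.1)$ we have $t>1.28$ and $h(t)<1.76$, so the ratio exceeds $0.72$.
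\end{proof}

\begin{lem}[Growth of the weights]\label{l:w}
(i) $w_1=h_1$ and $w_k$ is nondecreasing, so that $1\le h_1/h_k\le Q_k$. (ii) $n_{k+1}w_{k+1}-n_kw_k\ge1.4h_1$ for $1\le k<m$.
\end{lem}
\begin{proof}
For real $n\ge n_1$, let $Q(n)=n\int_0^\infty e^{-ny}(1+y)^{n-s-1}dy$. The binomial theorem gives $Q(n_k)=Q_k$. Substitute $\xi=y-\log(1+y)$, and put $g(\xi)=(1+y)^{-s}/y$ and $\tilde g(\xi)=-\xi g'(\xi)$. Then
\[
Q(n)=\int_0^\infty e^{-\zeta}g(\zeta/n)\,d\zeta,\qquad
nQ'(n)=\int_0^\infty e^{-\zeta}\tilde g(\zeta/n)\,d\zeta,
\]
where
\[
\tilde g(\xi)=g(\xi)\,\frac{\xi}{y^2}\,(1+y+sy)=\frac{\xi}{y^2}\,(1+y)^{-s}\Big(\frac1y+1+s\Big).
\]
The ratio $\xi/y^2=\int_0^1t(1+ty)^{-1}dt$ is decreasing in $y$ and at least $1/\{2(1+y)\}$. Hence $\tilde g$ is decreasing and $\tilde g\ge g/2$. It is $O(\xi^{-1/2})$ near zero, which justifies differentiating under the integral. We conclude that $nQ'(n)$ is increasing and that
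\[
nQ'(n)\ge Q(n)/2,\qquad Q(n)\ge(n/n_1)^{1/2}.
\]
By Lemma \ref{l:tail}(ii), $QH$ has elasticity at least $0.5-0.28>0$. This proves (i).

For (ii), first let $k\ge2$. We have $Q_1=1$, $Q_2=1+1/n_2$, and $n_2=n_1+1\ge2$. Since $nQ'$ is increasing, for $n\ge n_2$,
\[
nQ'(n)\ge\frac{Q_2-Q_1}{\log(n_2/n_1)}=\frac1{n_2\log(n_2/n_1)}\ge\frac1{2\log2}>0.72 .
\]
Lemma \ref{l:tail}(ii) gives $H\ge h_1(n/n_1)^{-0.28}\ge h_1Q^{-0.56}$. Therefore, on $[n_2,n_m]$,
\[
(nQH)'\ge H\big(0.72Q+\max\{0.72,Q/2\}\big)\ge H(0.784Q+0.616)\ge1.4HQ^{0.56}\ge1.4h_1.
\]
The second inequality follows by treating $Q\le1.6$ and $Q\ge1.6$ separately. The third uses $Q^{0.56}\le0.56Q+0.44$.

Now let $k=1$. Concavity and $2^{-0.28}>0.82$ give $h_2/h_1\ge(1-1/n_2)^{0.28}\ge1-0.36/n_2$. Thus
\[
n_2w_2-n_1w_1=(n_2+1)h_2-(n_2-1)h_1\ge(1.64-0.36/n_2)h_1\ge1.4h_1.\qedhere
\]
\end{proof}

\subsection{Identities and inequalities for step-up protocols}

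For a nonempty set $A$ of treatments, let $R^A$ be the number of findings after $P_j$ is replaced by zero for all $j\in A$. Write $K_j=R^{\{j\}}\ge1$.

\begin{lem}[Leave-out identity]\label{l:out}
For any independent $p$-values with distribution functions $G_j$, and any function $\psi$,
\[
\E\big[1\{A\subseteq S\}\psi(R)\big]=\E\Big[\psi(R^A)\prod_{j\in A}G_j(u_{R^A})\Big].
\]
\end{lem}
\begin{proof}
Whether $R=k$ depends only on how many $p$-values are at most each of $u_k,\dots,u_m$. If $\max_{j\in A}P_j\le u_k$, the replacement changes none of these counts. Hence $\{A\subseteq S,R=k\}=\{\max_{j\in A}P_j\le u_k,R^A=k\}$. Finally, $R^A$ is independent of $(P_j)_{j\in A}$.
\end{proof}

In particular, $\rho=\sum_j\E G_j(u_{K_j})$ and $v=\sum_j\theta_j\E G_j(u_{K_j})$.

\begin{lem}[Exponential inequality]\label{l:exp}
We have $\rho(0)=N(1)$, and for all $z>0$,
\begin{equation}\label{e:exp}
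\E\Big[R\exp\Big\{Q_R\Big(\log z-h_R\frac VR\Big)\Big\}\Big]\le zN(z).
\end{equation}
Consequently,
\begin{align}
\rho-\rho(0)&\le\E[w_RV],\label{e:fine}\\
h_1v&\ge(\log z)\,\E\Big[R\frac{h_1}{h_R}\Big]-\frac{zN(z)}e\ \ge\ \rho\log z-\frac{zN(z)}e\qquad(z\ge1).\label{e:crude}
\end{align}
\end{lem}
\begin{proof}
Define
\[
Z(z)=\sum_{i=1}^R(s+i)(\delta z)^i\sum_{(j_1,\dots,j_i)}\ \prod_{l=1}^i\frac1{G_{j_l}(u_R)},
\]
where the inner sum runs over ordered tuples of distinct elements of $S$. By Lemma \ref{l:out}, $\E[1\{A\subseteq S\}/\prod_{j\in A}G_j(u_R)]=1$ for each nonempty $A$. So, for every $\theta$,
\[
\E Z(z)=\sum_{i=1}^m(s+i)(\delta z)^i(m)_i=zN(z).
\]
Suppose $R=k\ge1$, and put $y=\log z-h_kV/k$. Lemma \ref{l:tail}(i) gives $\delta/G_j(u_k)\ge e^{-h_k\theta_j}/n_k$. The average of $\theta_{j_1}+\dots+\theta_{j_i}$ over the $(k)_i$ tuples is $iV/k$. By Jensen's inequality,
\[
Z(z)\ge\sum_{i=1}^k(s+i)\frac{(k)_i}{n_k^i}e^{iy}
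=k\sum_{i\ge0}\frac{(s+i+1)T_i(k)}{n_k}e^{(i+1)y}\ge ke^{Q_ky}.
\]
The last step is Jensen's inequality again: by \eqref{e:tel}, the fractions sum to one and give $i+1$ the mean $Q_k$. This proves \eqref{e:exp}. At $\theta=0$ and $z=1$ all steps are equalities, so $Z(1)=R$ and $\rho(0)=N(1)$.

At $z=1$, the bound $e^{Q_ky}\ge1+Q_ky$ gives
\begin{equation}\label{e:point}
Z(1)-R+w_RV\ge0,
\end{equation}
whose expectation is \eqref{e:fine}. For \eqref{e:crude}, use $e^{Q_ky}\ge eQ_k\max\{y,0\}\ge e(h_1/h_k)y$, which follows from Lemma \ref{l:w}(i).
\end{proof}

\begin{lem}[Moments of $K_j$]\label{l:mom}
For every $j$ and $i\ge0$, we have $\E T_i(K_j)\le x^i$ and
\begin{equation}\label{e:mom}
(q\mu)^i-q^i\le\E T_i(K_j)-\E_0T_i(K_j)\le x^i-q^i .
\end{equation}
If $x<1$ and $0\le\gamma\le2$, then
\begin{equation}\label{e:mom2}
\E\big[n_{K_j}(Q_{K_j}-\gamma)\big]\le\frac{n_1}{(1-x)^2}\Big(\frac{1+x}{1-x}-\gamma\Big).
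\end{equation}
\end{lem}
\begin{proof}
The case $i=0$ is trivial. When $P_j$ is replaced by zero, exactly $K_j-1$ other treatments are approved. Applying Lemma \ref{l:out} to the modified $p$-values gives
\[
\E T_i(K_j)=\delta^i\sum_A\E\prod_{l\in A}\ell_l\big(R^{A\cup\{j\}}\big),
\]
where $A$ runs over ordered $i$-tuples of distinct indices other than $j$. At $\theta=0$ every product equals one, so $\E_0T_i(K_j)\le q^i$. In general, the product minus one lies between $\prod_{l\in A}\mu_l-1\le0$ and $\prod_{l\in A}L_l-1\ge0$. Extending the sums of these bounds to all $m^i$ tuples gives \eqref{e:mom}, and hence $\E T_i(K_j)\le x^i$.

By \eqref{e:tel}, $n_k(Q_k-\gamma)=\sum_i(i+1-\gamma)(s+i+1)T_i(k)$. The term $i=0$ equals $n_1(1-\gamma)$. The other coefficients are nonnegative and at most $n_1(i+1-\gamma)(i+1)$. Summing against $x^i$ gives \eqref{e:mom2}.
\end{proof}

\begin{lem}[Removing the weights]\label{l:re}
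For $\kappa\in[h_1,1.4h_1]$, let $f_\kappa(k)=n_k(w_k-\kappa)$, $F_j(\kappa)=\E f_\kappa(K_j)$, and $k^*=\max\{k:w_k\le\kappa\}$. Then $f_\kappa$ is nondecreasing, $\theta_j\ge\theta_l$ implies $F_j(\kappa)\le F_l(\kappa)$, and
\begin{equation}\label{e:re}
\E[w_RV]-\kappa v\le\delta\sum_j\theta_j\ell_j(k^*)F_j(\kappa).
\end{equation}
\end{lem}
\begin{proof}
Monotonicity of $f_\kappa$ is Lemma \ref{l:w}(ii). Each $K_j$ is the same symmetric, nonincreasing function of the other $m-1$ $p$-values. The arguments of $K_j$ and $K_l$ differ only in that $K_j$ uses $P_l$ and $K_l$ uses $P_j$. If $\theta_j\ge\theta_l$, then $P_j$ is stochastically smaller than $P_l$. So $K_j$ is stochastically smaller than $K_l$, and $F_j(\kappa)\le F_l(\kappa)$.

By Lemma \ref{l:out}, the left side of \eqref{e:re} equals $\delta\sum_j\E[f_\kappa(K_j)\theta_j\ell_j(K_j)]$. We have $f_\kappa(k)\le0$ for $k\le k^*$ and $f_\kappa(k)>0$ for $k>k^*$, while $\theta_j\ell_j(k)$ is nonincreasing in $k$. Hence $f_\kappa(k)\theta_j\ell_j(k)\le f_\kappa(k)\theta_j\ell_j(k^*)$ for every $k$.
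\end{proof}

\section{Proofs of the propositions}

\subsection{Proof of Proposition \ref{p:main}}\label{s:main}

Lemma \ref{l:exp} gives $\rho(0)=N(1)$. Suppose $v\le0$. If no $\theta_j$ is positive, then $V\le0$, and the claim follows from \eqref{e:fine} and $w_k\ge h_1$. Assume from now on that some $\theta_j$ is positive.

\smallskip
\noindent\textbf{Step 1: $L<3$.}
Taking $z=e$ in \eqref{e:crude} gives $\rho\le N(e)$. By \eqref{e:easy}, $L\le1+(1-0.1e)^{-2}<3$. In particular, $x\le L/10<0.3$.

\smallskip
\noindent\textbf{Step 2: $x<1/6$.}
If $\theta_j>0$, Lemma \ref{l:tail}(i) gives
\[
h_1\theta_jG_j(u_k)\ge h_1\theta_jG_j(u_1)\ge u_1L_j\log L_j .
\]
If $\theta_j\le0$, then $L_j\log L_j=0$, and Lemmas \ref{l:tail}(i) and \ref{l:w}(i) give
\[
h_1|\theta_j|G_j(u_k)\le h_1u_k|\theta_j|e^{-h_k|\theta_j|}\le\frac{h_1u_k}{eh_k}\le\frac{\delta n_kQ_k}e .
\]
Set $k=K_j$, take expectations, and sum over $j$. By Jensen's inequality and \eqref{e:mom2} with $\gamma=0$,
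\[
0\ge\frac{h_1v}{mu_1}\ge L\log L-\frac{1+x}{e(1-x)^3}\ge(1+\log2)L-2-\frac{1+L/10}{e(1-L/10)^3},
\]
where the last step uses the tangent to $L\log L$ at $L=2$. The right side is concave in $L$. It exceeds $0.82-0.75$ at $L=5/3$ and $3-1.4$ at $L=3$, so it is positive on $[5/3,3]$. With Step 1, this gives $L<5/3$ and $x<1/6$.

\smallskip
\noindent\textbf{Step 3: Choice of the multiplier.}
Let $\theta_l$ be the smallest positive coordinate of $\theta$. Since $w_k\ge h_1$, we have $F_l(h_1)\ge0$. Since $w_k\le h_1Q_k$ and $(1+x)/(1-x)<1.4$, inequality \eqref{e:mom2} gives $F_l(1.4h_1)\le0$. Choose $\kappa\in[h_1,1.4h_1]$ with $F_l(\kappa)=0$.

By Lemma \ref{l:re}, $F_j(\kappa)\le0$ whenever $\theta_j>0$, and $F_j(\kappa)\ge0$ whenever $\theta_j\le0$. Every term on the right of \eqref{e:re} is therefore nonpositive. Together with \eqref{e:fine} and $v\le0$, this gives
\[
\rho-\rho(0)\le\E[w_RV]\le\kappa v\le h_1v .\tag*{\qedsymbol}
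\]

\subsection{Proof of Proposition \ref{p:welfare}}\label{s:welfare}

\noindent\textbf{Part (i).}
Since $m\alpha=N(1)$, \eqref{e:easy} gives $(1-q)^2\alpha\le u_1\le\alpha$. For $\theta_j\ge0$, the ratio $G_j(u)/u$ is nonincreasing in $u$. Treatment $j$ is thus approved with probability at least $G_j(u_1)\ge(1-q)^2G_j(\alpha)$. Multiply by $\theta_j$ and sum.

\smallskip
\noindent\textbf{Part (ii).}
By \eqref{e:easy}, $q\ge q_*:=0.81C/b$ for every $m$. Let $G(u)=\bar\Phi(\bar\Phi^{-1}(u)-\tau)$. Since $G(u)/u\to\infty$ as $u\downarrow0$, we can fix $\gamma\in(0,1)$ with $\epsilon G(q_*\gamma)\ge2\gamma$. The number of $p$-values at most $q_*\gamma$ has mean at least $2\gamma m$ and variance at most $m$. For large $m$, Chebyshev's inequality shows that it is at least $\gamma m$ with probability at least $1/2$. On that event $R\ge\gamma m$ and $h_R\le\bar h:=h(\bar\Phi^{-1}(q_*\gamma))$. Hence $\rho\ge\gamma m/2>C/b$ for large $m$. Since $N(e)\le0.2$ and $h_1>1$, taking $z=e$ in \eqref{e:crude} gives
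\[
v\ge\E[R/h_R]-N(e)/h_1\ge\gamma m/(2\bar h)-1 .
\]
For the $t$-tests, let $t=\bar\Phi^{-1}(\alpha)$. As in Lemma \ref{l:tail}(i), $v^t\le mM\alpha e^{Mh(t)}=M(C/b)e^{Mh(t)}$, and $h(t)=O(\sqrt{\log m})$. \qed

\subsection{Proof of Proposition \ref{p:prior}}\label{s:prior}

In both parts, the statement about priors follows by integrating the inequality against $\pi'$. The inequality in (ii) is \eqref{e:crude} with $z=e$. For (i), we have $s=0$, $n_k=k$, and $q\le0.05$. Define
\[
\kappa_0=\frac{\E_0[K_1w_{K_1}]}{\E_0K_1},\qquad D=\kappa_0v-\rho+\rho(0).
\]
Then $\kappa_0\ge h_1$. At $\theta=0$ we have $x=q$ and $(1+q)/(1-q)<1.11$, so \eqref{e:mom2} and $w_k\le h_1Q_k$ give $\kappa_0\le1.11h_1$. We show $D\ge0$ in three cases.

\smallskip
\noindent\textbf{Case 1: $L\le2$.}
Here $x\le0.1$. Write $\ell_j=\ell_j(1)$, $f=f_{\kappa_0}$, and $F_j=F_j(\kappa_0)$. Let
\[
d_j=1-\ell_j+h_1\theta_j\ell_j\ge1-\ell_j+\ell_j\log\ell_j\ge0 .
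\]
On the event $S=\{j\}$, the left side of \eqref{e:point} equals $d_j/\ell_j$. This event has probability $\delta\ell_j\Pr(K_j=1)$, and $\Pr(K_j\ge2)\le2\E T_1(K_j)\le0.2$. Taking expectations in \eqref{e:point} therefore sharpens \eqref{e:fine} to
\[
\rho-\rho(0)\le\E[w_RV]-0.8\,\delta\sum_jd_j .
\]
If $m\ge2$, then $w_2=1.5h_2>1.2h_1>\kappa_0$. So $k^*=1$ for every $m$, and \eqref{e:re} gives
\begin{equation}\label{e:D}
\frac Dq\ge\frac1m\sum_j\big(0.8\,d_j-\theta_j\ell_jF_j\big).
\end{equation}

We next bound $F_j$. Let $\tilde f(k)=k(Q_k-1)=\sum_ii(i+1)T_i(k)$. Both $f$ and
\[
h_1\tilde f(k)-f(k)=kQ_k(h_1-h_k)+k(\kappa_0-h_1)
\]
are nondecreasing in $k$. Moreover, $\E_0f(K_j)=0$, and $K_j$ is stochastically nondecreasing in $\theta$. Let $\theta^+$ and $\theta^-$ be the coordinatewise maximum and minimum of $\theta$ and $0$. Then
\begin{align*}
F_j&\le\E_{\theta^+}f(K_j)\le h_1\{\E_{\theta^+}\tilde f(K_j)-\E_0\tilde f(K_j)\}\le h_1\{\Gamma(qL)-\Gamma(q)\},\\
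F_j&\ge\E_{\theta^-}f(K_j)\ge h_1\{\E_{\theta^-}\tilde f(K_j)-\E_0\tilde f(K_j)\}\ge h_1\{\Gamma(q\mu)-\Gamma(q)\},
\end{align*}
where $\Gamma(y)=\sum_ii(i+1)y^i=2y/(1-y)^3$. The last steps use \eqref{e:mom}, since $\theta^+$ has the same $L$ as $\theta$ and $\theta^-$ has the same $\mu$. As $\Gamma'\le4$ on $[0,0.1]$ and $4q\le0.2$,
\[
-0.2h_1(1-\mu)\le F_j\le0.2h_1(L-1).
\]

Let $B^+=m^{-1}\sum_{\theta_j>0}h_1\theta_j\ell_j$. By Lemma \ref{l:tail}(i) and Jensen's inequality, $B^+\ge L\log L\ge2L(L-1)/(L+1)$. The positive coordinates contribute to \eqref{e:D} at least
\[
0.8(B^+-L+1)-0.2(L-1)B^+=(1-0.2L)B^+-0.8(L-1)\ge\frac{0.4(L-1)^2(2-L)}{L+1}\ge0 .
\]
Let $B^-=m^{-1}\sum_{\theta_j\le0}h_1|\theta_j|\ell_j$ and $y=1-\mu$. In the same way, $B^-\le-\mu\log\mu\le y-y^2/2$. The remaining coordinates contribute at least
\[
0.8(y-B^-)-0.2yB^-\ge0.4y^2-0.2y^2\ge0 .
\]

\smallskip
\noindent\textbf{Case 2: $2\le L\le5$.}
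We claim that, for every $j$ and $k$,
\begin{equation}\label{e:mid}
\delta^{-1}(\kappa_0\theta_j-1)G_j(u_k)\ge L_j\log L_j-L_j+1-k-k(1.11Q_k-1)/e .
\end{equation}
If $\theta_j\le0$, put $y=h_k|\theta_j|$. Then $L_j=1$, and the claim follows from
\[
(1+\kappa_0|\theta_j|)\ell_j(k)\le(1+y)e^{-y}+(\kappa_0/h_k-1)ye^{-y}\le1+(1.11Q_k-1)/e .
\]
If $\theta_j>0$, put $y=\kappa_0\theta_j\ge\log L_j$. Then $(y-1)G_j(u_1)\ge\delta(L_j\log L_j-L_j)$. Also $0\le G_j(u_k)-G_j(u_1)\le\delta(k-1)L_j\le\delta(k-1)e^y$. Since $(1-y)e^y\le1$, it follows that $(y-1)\{G_j(u_k)-G_j(u_1)\}\ge-\delta(k-1)$. Adding the two bounds proves \eqref{e:mid}.

Now $D=\sum_j\E[(\kappa_0\theta_j-1)G_j(u_{K_j})]+\delta\sum_j\E_0K_j$. Apply \eqref{e:mid}, expand $k$ and $kQ_k$ by \eqref{e:tel}, and use Lemma \ref{l:mom} and Jensen's inequality. This gives
\[
D/q\ge L\log L-L+1-U(q,L)\ge L\log2-1-U(q,L),
\]
where
\begin{align*}
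U(q,L)&=\sum_{i\ge0}(i+1)q^i(L^i-1)+\frac1e\sum_{i\ge0}(i+1)(1.11i+0.11)(qL)^i\\
&=\frac1{(1-x)^2}-\frac1{(1-q)^2}+\frac1e\Big\{\frac{1.11(1+x)}{(1-x)^3}-\frac1{(1-x)^2}\Big\}.
\end{align*}
The series shows that $U$ is increasing in $q$ and convex in $L$. The closed form gives $U(0.05,2)<0.29<2\log2-1$ and $U(0.05,5)<1.23<5\log2-1$. Hence $D>0$ throughout this case.

\smallskip
\noindent\textbf{Case 3: $L\ge5$.}
By \eqref{e:easy}, $\rho\ge4q$, $\rho(0)\ge q$, and $4N(4)/e\le4q/(0.64e)<2.3q$. Taking $z=4$ in \eqref{e:crude} gives
\[
h_1v\ge1.38\rho-2.3q\ge\rho-q>0 .
\]
Therefore $\kappa_0v\ge h_1v\ge\rho-\rho(0)$. \qed

\end{document}
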